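# Feasible Versions of Arbitrary Estimators in High-Dimensional Gaussian Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the error covariance matrix in a Gaussian regression model with $k$ regressors, $q$ responses, and $m=n-k\ge q$ residual degrees of freedom. The benchmark is an arbitrary measurable estimator that uses the true covariance matrix. When the effective dimension is large compared with $q\log k$, some feasible estimator retains the fraction $m/(m+q+1)$ of the benchmark's risk reduction over least squares, uniformly in the parameters. No larger fraction can be guaranteed. This covers constant $m$ as well as $m=q\to\infty$. For constant $m$ and $q$ we characterize the attainable trade-offs between infeasible and feasible risk. For constant $q$ and slowly diverging $m$ we find the exact factor by which the risk may have to be inflated.

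## 1 Introduction

Most procedures for high-dimensional regression are designed for a known error variance and are made feasible by substituting an estimate. Pötscher and Schneider (2011) analyze this substitution for three thresholding estimators. They find that it changes the limiting distributions when $n-k$ is constant, and can do so even when $n-k$ diverges slowly. Their findings raise a more basic question: how much of the gap between an infeasible estimator and its feasible version is caused by the substitution, and how much is unavoidable? We answer this question in terms of quadratic risk, for all estimators at once, and with the unknown variance replaced by an unknown $q\times q$ matrix $\Sigma$.

The closest earlier results concern estimators of the form $Z-g(Z)\Sigma$, where $Z$ is the least-squares estimator and $g$ does not involve $\Sigma$. For these, substitution retains the fraction $m/(m+2)$ of the risk reduction if $q=1$ (James and Stein (1961), Stein (1981)). For the matrix case see Efron and Morris (1972) and Konno (1991). Thresholding estimators, the Lasso, and most Bayes estimators are not of this form.

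A second line of work, reviewed in Giraud, Huet and Verzelen (2012), constructs variance-free procedures for specific problems; see, e.g., Li (1985), Baraud, Giraud and Huet (2009), Golubev (2011), and the lower bounds in Verzelen (2012). Baraud, Giraud and Huet (2014) select among arbitrary estimators, but their bound involves a constant factor and the error of approximating the estimators by a given family of linear spaces. Tachella, Davies and Jacques (2024) derive denoisers for unknown noise covariance when the marginal distribution of the data is available for training. In our setting there is one data set, no prior, and no structural assumption on the estimator or the coefficients.

To describe the results, normalize the risk of least squares to $1$, and let $\bar r$ be the risk of an infeasible estimator at the true parameter, maximized over slight inflations of $\Sigma$. Our conclusions are the following.

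- Some feasible estimator has risk at most $1-\frac{m}{m+q+1}(1-\bar r)+o(1)$, simultaneously for all parameter values. The fraction is optimal. It is never below $1/3$, even though the usual estimator of $\Sigma$ need not be consistent.
- For constant $m$ and $q$, a bound $\psi(\bar r)$ can be guaranteed for all infeasible estimators if and only if it can be achieved in one explicit problem involving a single Wishart matrix.
- For constant $q$, a bound of the form $A\bar r$ plus a small remainder can be guaranteed when $A$ exceeds an explicit threshold, and cannot be guaranteed below it. Under prediction loss the threshold is $1$ exactly when $m/\log k\to\infty$.

Section 2 describes the model and the construction. Sections 3 to 5 contain the three results, and Section 6 contains the proofs.

## 2 The Model and the Estimators

Let $Y=X\Theta+u$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k\ge2$, $\Theta$ is $k\times q$, and the rows of $u$ are independent $N(0,\Sigma)$ with $\Sigma\succ0$. We assume $m=n-k\ge q$. The least-squares estimator $Z$ and the usual unbiased estimator $S$ of $\Sigma$ are independent and sufficient, and $mS\sim W_q(m,\Sigma)$.

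An *infeasible* estimator is any Borel function $\delta(Z,\Sigma)$. A *feasible* estimator is a possibly randomized function of $(Z,S)$. Given a positive definite $k\times k$ matrix $\Omega$, the risk of an estimator $\hat\Theta$ of either kind is

$$r_{\hat\Theta}(\Theta,\Sigma)=\frac{E\operatorname{tr}\{(\hat\Theta-\Theta)'\Omega(\hat\Theta-\Theta)\Sigma^{-1}\}}{q\operatorname{tr}\{\Omega(X'X)^{-1}\}} .$$

The *effective dimension* $\kappa$ is the trace of $\Omega(X'X)^{-1}$ divided by its largest eigenvalue. Prediction loss corresponds to $\Omega=X'X$ and $\kappa=k$. All of $k,q,X,\Omega,\delta$ may depend on $n$. *Throughout the paper we assume*

$$\alpha_n:=q\log k/\kappa\to0. \tag{1}$$

In particular, $k\ge\kappa\to\infty$ and $q=o(k)$. For $0<\varepsilon<1$ the benchmark is

$$\bar r=\bar r_{\delta,\varepsilon}(\Theta,\Sigma)=\min\Big\{1,\ \sup_{\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma}r_\delta(\Theta,\Sigma')\Big\}.$$

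A sequence of functions $\psi_n$ on $[0,1]$ is called *attainable* if, for every $\varepsilon$ and every sequence of infeasible estimators $\delta$, there are feasible estimators $\tilde\Theta$ with

$$\limsup_{n\to\infty}\ \sup_{\Theta,\Sigma}\big\{r_{\tilde\Theta}(\Theta,\Sigma)-\psi_n(\bar r_{\delta,\varepsilon}(\Theta,\Sigma))\big\}\le0 .$$

**Remark 1.** The supremum over $\Sigma'$ prevents $\delta$ from reading $\Theta$ off the decimal expansion of $\Sigma$. Any upper bound for $r_\delta$ that is nonincreasing in $\Sigma$ is also an upper bound for $\bar r$. This covers the usual oracle inequalities of the form "standardized squared bias plus complexity".

After a reparameterization we may and shall assume $X'X=I_k$ and $\operatorname{tr}\Omega=1$, so that $\lambda_{\max}(\Omega)=1/\kappa$. For $k\times q$ matrices and $\Gamma\succ0$ write

$$[x,y]=x'\Omega y,\qquad \|x\|_\Gamma^2=\operatorname{tr}([x,x]\Gamma^{-1}),\qquad \|x\|=\|x\|_{I}.$$

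Thus $q\,r_{\hat\Theta}=E\|\hat\Theta-\Theta\|_\Sigma^2$. Projections act on columns and are orthogonal with respect to $\Omega$, hence with respect to each of these norms.

We now define the feasible estimators. Call $\Gamma$ and $\Gamma'$ *close* if $e^{-1/k^2}\Gamma\preceq\Gamma'\preceq e^{1/k^2}\Gamma$. Fix a maximal set $\mathcal N$ of positive definite matrices no two of which are close. The construction uses constants $0<\eta\le1/6$ and $\lambda\ge6$, and a matrix $T\succ0$ that will be chosen on the basis of $S$.

*Step 1.* Draw $W$ with independent $N(0,T)$ rows and put $Z_0=Z+W$.

*Step 2.* List all pairs $j=(\Gamma,l)$ with $\Gamma\in\mathcal N$, $k^{-5}\Gamma\preceq T\preceq\eta\Gamma$, and $1\le l\le\lceil k^{25/\eta}\rceil$. Let $N$ be their number. For each $j$, obtain $Z_j$ by adding fresh noise with independent $N(0,2\eta\Gamma-T)$ rows to $Z_0$, and put $\delta_j=\delta(Z_j,(1+2\eta)\Gamma)$. For a set $J$ of indices, let $P_J$ be the projection on the span of the columns of all $Z_0-\delta_j$ and $Z_j-\delta_j$, $j\in J$.

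*Step 3.* Put $\Delta=4(q^2+\log N+5\log k)/\kappa$. Start from a singleton $J$ maximizing $\|P_JW\|_T^2$. Add one index at a time, as long as this can increase $\|P_JW\|_T^2$ by more than $\lambda\Delta$. With $P$ the final projection, set

$$H=PWT^{-1},\qquad M=[H,H].$$

*Step 4.* Given a Borel function $b$ from positive definite matrices to $q\times q$ matrices (a *rule*), define

$$\tilde\Theta_b=Z_0-HM^{-1/2}\,b(M^{1/2}SM^{1/2})\,M^{-1/2}. \tag{2}$$

[If the list is empty, put $P=0$ and $\tilde\Theta_b=Z_0$. Otherwise $M$ is almost surely invertible, since every $P_J$ has rank at least $q$ and $W$ has a density given $Z_0$ and the $Z_j$.]

The first three steps find the directions in which the residuals of $\delta$ predict the added noise. The same directions predict the original noise, and $H$ estimates $P(Z_0-\Theta)(\Sigma+T)^{-1}$. Step 4 decides how far to move along them.

**Remark 2.** (i) Several ingredients are borrowed. Added noise is used for risk estimation by Breiman (1992) and Oliveira, Lei and Tibshirani (2021), and for denoising by Moran et al. (2020). Moving along a residual by a Stein-type step is the idea of Li (1985). The penalty in Step 3 follows Birgé and Massart (2001). Enlarging a fit until no candidate helps is familiar from multicalibration (Hébert-Johnson et al. (2018)).

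(ii) Averaging over the auxiliary randomization does not increase the risk. For fixed $q$ and $\eta$, the construction evaluates $\delta$ polynomially many times in $k$. It is nevertheless meant to establish what is possible. It is not a practical algorithm, and its output is not sparse.

## 3 The Attainable Fraction of the Risk Reduction

The first result places no restriction on $m$ and $q$ beyond $m\ge q$ and (1).

**Theorem 3.** *Let $c_n=m/(m+q+1)$.*

*(a) The sequence $\psi_n(r)=1-c_n(1-r)$ is attainable.*

*(b) For no $a>0$ is $1-(c_n+a)(1-r)$ attainable, even along a subsequence.*

The fraction that is classical for estimators linear in $\Sigma$ is therefore available for every estimator. One response and one residual degree of freedom suffice to retain a third of any risk reduction. If $q/m\to y\in(0,1]$, the fraction tends to $1/(1+y)$.

**Remark 4.** *(Thresholding)* Substitution does not achieve this bound. Let $q=1$, $\Omega=I/k$, and $m$ be constant. Consider hard-thresholding at $\sigma t_n$ with $t_n\to\infty$, as under the consistent tuning of Pötscher and Schneider (2011). Let half of the coefficients be $0$ and the others $2\sigma t_n$. Then $\bar r\to1/2$. With fixed positive probability, however, $\hat\sigma>3\sigma$. On that event, thresholding at $\hat\sigma t_n$ deletes each nonzero coefficient with probability tending to one, so its risk diverges. The estimator of Theorem 3 has limiting risk at most $1-m/(2m+4)$.

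## 4 Constant Degrees of Freedom

One may wish to retain more of the risk reduction where $\bar r$ is small, at the expense of other parameter values. The possibilities are described by the following problem, which does not involve $k$. A matrix $B$ with $0\prec B\preceq I_q$ is to be estimated from $S$, where $mS\sim W_q(m,B)$. Define

$$D(b,B)=\operatorname{tr}\{(b-B)B^{-1}(b-B)'\},\qquad L_b(B)=\frac{\operatorname{tr}(I-B)+E_B\,D(b(S),B)}{q}.$$

This is the Bayes risk of $Z(I-b(S))$ under a Gaussian prior, in the spirit of Efron and Morris (1972, 1973).

**Theorem 5.** *Let $m$ and $q$ be constant. A continuous nondecreasing function $\psi$ on $[0,1]$ is attainable if and only if there is a rule $b$ such that*

$$L_b(B)\le\psi(1-\operatorname{tr}B/q)\qquad\text{for all }0\prec B\preceq I. \tag{3}$$

Hence the attainable bounds depend neither on the design nor on $\Omega$, and linear shrinkage estimators are the hardest to make feasible. No such $\psi$ can have $\psi(0)=0$: this would force $b=I$ almost everywhere, making $L_b$ unbounded.

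## 5 Slowly Diverging Degrees of Freedom

In sparse problems $\bar r\to0$, and an additive $o(1)$ is too coarse. We therefore ask for the smallest possible factor. For $0\le\tau<\infty$, let $A(\tau)\ge1$ solve

$$\log A+A^{-1}-1=\tau,$$

and put $A(\infty)=\infty$.

**Theorem 6.** *Let $q$ be constant and suppose $(2/m)\log(1/\alpha_n)\to\tau\in[0,\infty]$.*

*(a) If $A>A(\tau)$, then for every $\varepsilon$ there is a constant $C$ with the following property. For all large $n$ and every infeasible $\delta$, some feasible estimator satisfies*

$$r_{\tilde\Theta}(\Theta,\Sigma)\le A\,\bar r_{\delta,\varepsilon}(\Theta,\Sigma)+C\alpha_n\qquad\text{for all }\Theta,\Sigma. \tag{4}$$

*(b) If $1\le A<A(\tau)$, there are $\varepsilon$ and $\delta$ such that, whatever the constant $C$, no feasible estimator satisfies (4) for large $n$.*

Under prediction loss, every factor $A>1$ is thus available precisely when $m/\log k\to\infty$. Pötscher and Schneider (2011, Section 6.2) show that feasible and infeasible thresholding at level $t_n$ have uniformly close marginal distributions when $t_n^2/m\to0$. At the universal threshold $t_n^2=2\log k$, their condition is exactly the one under which every estimator can be made feasible with no first-order loss in the sense of (4).

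## 6 Proofs

We always take $\eta\le\varepsilon/3$. Constants $K$ do not depend on $n,\eta,\lambda,\delta,\Theta,\Sigma$, whereas constants $C$ may depend on $\eta$ and $\lambda$. Both may depend on quantities held fixed in the statement being proved. The phrase "for large $n$" and all $o(\cdot)$ terms are uniform in $\delta,\Theta,\Sigma$.

### 6.1 Auxiliary Results

In Lemmas 7 to 9 we condition on $T$ and assume that it is *regular*, meaning

$$k^{-4}\Sigma\preceq T\preceq(\eta/2)\Sigma .$$

Put $\Sigma_0=\Sigma+T$, $e=Z_0-\Theta$, and $\mu=e\Sigma_0^{-1}T$. By Gaussian conditioning, $W-\mu$ is independent of $Z_0$ and all $Z_j$. Its rows are independent, centered normal, with covariance matrix $T-T\Sigma_0^{-1}T\preceq T$.

Fix $\Gamma_*\in\mathcal N$ close to $\Sigma$, depending only on $\Sigma$, and put $\Sigma'=(1+2\eta)\Gamma_*$.

**Lemma 7.** *For large $n$ the following hold.*

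*(a) $\Delta\le Cq\alpha_n$.*

*(b) The pairs $j=(\Gamma_*,l)$ are in the list, and $\Sigma\preceq\Sigma'\preceq(1+3\eta)\Sigma$. For such $j$, the law of $Z_j$ does not depend on $T$ and is within total variation distance $K/k$ of the law of $Z$ under $(\Theta,\Sigma')$.*

*(c) If $\bar r<1$, then with probability at least $1-Ck^{-5}$ some $j$ satisfies $\|\delta_j-\Theta\|_\Sigma^2\le(1+5\eta)q\bar r$.*

**Proof.** (a) For $\Gamma$ in the list, the matrices $T^{-1/2}\Gamma T^{-1/2}$ lie between $I$ and $k^5I$. Any two are more than $k^{-2}$ apart in operator norm, as otherwise they would be close. Comparing volumes shows that there are at most $(3k^7)^{q^2}$ of them. Hence $\log N\le Cq^2\log k$.

(b) The first two claims follow from regularity and closeness. The rows of $Z_j$ have covariance matrix $\Sigma+2\eta\Gamma_*$, which is close to $\Sigma'$. The Kullback–Leibler divergence is therefore at most $Kkq\,k^{-4}$, and Pinsker's inequality applies.

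(c) Let $\mathcal A=\{z:\|\delta(z,\Sigma')-\Theta\|_{\Sigma'}^2\le(1+\eta)q\bar r\}$. For $j=(\Gamma_*,l)$, Markov's inequality and (b) give $\Pr(Z_j\in\mathcal A)\ge\eta/4$. Put $\pi=\Pr(Z_j\in\mathcal A\mid Z_0)$.

We use the reverse hypercontractive inequality of Borell (1982). If $G,G'$ are jointly normal standard vectors with cross-covariance $\{(1-p)/(1+p)\}^{1/2}I$, where $0<p<1$, and $f\ge0$, then

$$E\big[\{E(f(G')\mid G)\}^{-p}\big]\le1/E f(G')^p .$$

Since $2\eta\Gamma_*-T\succeq(\eta/2)\Sigma_0$, we can generate $Z_j$ by first adding noise with row covariance $(\eta/2)\Sigma_0$ to $Z_0$ and then adding the rest. Let $G$ be $Z_0$ standardized, $G'$ the intermediate matrix standardized, and $f(G')=\Pr(Z_j\in\mathcal A\mid G')$. With $p=\eta/(4+\eta)\ge\eta/5$, and since $f^p\ge f$, we get $E\pi^{-p}\le4/\eta$.

With $L=\lceil k^{25/\eta}\rceil$, the probability that none of these $Z_j$ lies in $\mathcal A$ is

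$$E(1-\pi)^L\le E(L\pi)^{-p}\le Ck^{-5}.$$

Finally, $(1+\eta)(1+3\eta)\le1+5\eta$. ∎

Let $J$ be the selected set, and write $P_j=P_{\{j\}}$ and $P_{+j}=P_{J\cup\{j\}}$.

**Lemma 8.** *With probability at least $1-2k^{-5}$, every $j$ satisfies*

$$\|P(W-\mu)\|_T^2+\|(P_{+j}-P)\mu\|_T^2\le\frac9\lambda\|(I-P_j)e\|_{\Sigma_0}^2+4\lambda\Delta .$$

**Proof.** Condition on $Z_0$ and all $Z_j$. For a fixed index set $J'$, the variable $\|P_{J'}(W-\mu)\|_T$ is a $\kappa^{-1/2}$-Lipschitz function of a standard normal matrix. Its second moment is at most $2q^2|J'|/\kappa$. By Gaussian concentration, its square exceeds $|J'|\Delta$ with probability at most $(Nk^5)^{-|J'|}$. Summing over $J'$, we find that with probability at least $1-2k^{-5}$,

$$\|P_{J'}(W-\mu)\|_T^2\le|J'|\Delta\qquad\text{for all }J'. \tag{5}$$

Put $f_j=\|(I-P_j)e\|_{\Sigma_0}^2$. Since $T\preceq\Sigma_0$, we have $\|(I-P_j)\mu\|_T^2\le f_j$. The selection rule and (5) give

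$$\lambda\Delta(|J|-1)\le\|PW\|_T^2-\|P_jW\|_T^2\le\|(P_{+j}-P_j)W\|_T^2\le2f_j+2(|J|+1)\Delta .$$

As $\lambda\ge6$, it follows that $|J|\Delta\le3f_j/\lambda+2\Delta$. By (5), this bounds the first term in the lemma.

The stopping rule gives $\|(P_{+j}-P)W\|_T^2\le\lambda\Delta$. So the second term is at most $2\lambda\Delta+2(|J|+1)\Delta$. Adding the two bounds proves the claim. ∎

**Lemma 9.** *Let $q$ be constant. Suppose $T\succeq\nu\Sigma_0$ for a constant $\nu\in(0,1)$, and take $\lambda=9/(\nu\eta^2)$. Let $\beta_1,\dots,\beta_q$ be the eigenvalues of $B=M^{1/2}\Sigma_0M^{1/2}$. For large $n$, with probability at least $1-Ck^{-5}$, there are $d_1,\dots,d_q\ge0$ with sum $d$ such that*

$$d\le(1+K\eta)q\bar r+C\alpha_n,\qquad|\beta_i-1+d_i|\le\zeta:=(K\eta^2\bar r+C\alpha_n)^{1/2}, \tag{6}$$

*and such that every $q\times q$ matrix $b$ satisfies*

$$\|e-HM^{-1/2}bM^{-1/2}\|_\Sigma^2\le(1+K\eta)\{d+D(b,B)\}+K\eta\bar r+C\alpha_n. \tag{7}$$

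**Proof.** The matrix $G=e\Sigma_0^{-1/2}$ is standard normal. By the tail bound for Gaussian quadratic forms (Laurent and Massart (2000, Lemma 1)) and polarization, all entries of $[G,G]-I$ are at most $K\alpha_n^{1/2}$ in absolute value with probability $1-Kk^{-5}$. We work on this event and those of Lemmas 7(c) and 8.

Some $j$ has $f_j\le(1+5\eta)q\bar r$. If $\bar r<1$, this follows from $(I-P_j)e=(I-P_j)(\delta_j-\Theta)$. If $\bar r=1$, it follows from $f_j\le\|G\|^2$.

Since $H\Sigma_0-Pe=P(W-\mu)T^{-1}\Sigma_0$ and $T\succeq\nu\Sigma_0$, Lemma 8 gives

$$\|H\Sigma_0-Pe\|_{\Sigma_0}^2+\|(P_{+j}-P)e\|_{\Sigma_0}^2\le\eta^2f_j+C\alpha_n. \tag{8}$$

Let $d_i$ be the eigenvalues of $[G,(I-P)G]$. Then

$$d=\|(I-P)e\|_{\Sigma_0}^2\le f_j+\|(P_{+j}-P)e\|_{\Sigma_0}^2,$$

which gives the first part of (6).

The matrix $B$ has the same eigenvalues as $[H\Sigma_0^{1/2},H\Sigma_0^{1/2}]$. Moreover, (8) bounds $\|H\Sigma_0^{1/2}-PG\|^2$, and $[PG,PG]=[G,G]-[G,(I-P)G]$. Weyl's inequality now gives the second part of (6).

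Finally,

$$e-HM^{-1/2}bM^{-1/2}=(I-P)e+(Pe-H\Sigma_0)+HM^{-1/2}(B-b)M^{-1/2}.$$

The first summand is orthogonal to the other two. The squared $\Sigma_0$-norms of the three summands are $d$, at most $\zeta^2$, and $D(b,B)$, respectively. The squared $\Sigma_0$-norm of the sum is thus at most $d+(1+\eta)D(b,B)+(1+\eta^{-1})\zeta^2$. Since $\Sigma_0\preceq(1+\eta)\Sigma$, (7) follows. ∎

All lower bounds use one infeasible estimator,

$$\delta^\circ(Z,\Sigma)=Z(I-\Sigma)_+,$$

where the positive part is applied to the eigenvalues. For $0\prec B\preceq I$, let $\Pi_B$ be the prior under which $\Sigma=B$ and the rows of $\Theta$ are independent $N(0,I-B)$.

**Lemma 10.** *(a) For every feasible $\tilde\Theta$ there is a rule $b$ with $\int r_{\tilde\Theta}\,d\Pi_B\ge L_b(B)$ for all $B$.*

*(b) For $\delta^\circ$ we have $\bar r(0,I)=0$ and $\int\bar r\,d\Pi_B\le1-(1-3\varepsilon)\operatorname{tr}B/q$. For constant $q$, the same bound holds for $\bar r$ itself up to a term that is $o_p(1)$ under $\Pi_B$, uniformly in $\varepsilon$.*

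**Proof.** (a) Under $\Pi_B$, the matrix $Z$ is standard normal and independent of $S$. The posterior mean of $\Theta$ is $Z(I-B)$, and the posterior row covariance is $B-B^2$. With $R=\tilde\Theta-Z(I-B)$ we therefore have

$$q\int r_{\tilde\Theta}\,d\Pi_B=\operatorname{tr}(I-B)+E\|R\|_B^2 .$$

The rule $b(S)=I-E([Z,\tilde\Theta]\mid S)$ does not depend on $B$. [Where the expectation does not exist, the conditional risk is infinite and $b$ is arbitrary.] Now $E[Z,Z]=I$ and $E([Z,R]\mid S)=B-b(S)$. Regressing $R$ on $Z$ gives

$$E([R,R]\mid S)\succeq(B-b(S))'(B-b(S)),$$

which proves (a).

(b) If $\Sigma'\succeq I$, then $\delta^\circ=0$, so $\bar r(0,I)=0$. In an eigenbasis of $\Sigma'$ one sees that taking the positive part does not increase the risk. Hence

$$q\,r_{\delta^\circ}(\Theta,\Sigma')\le\operatorname{tr}\{(I-\Sigma')^2\}+\operatorname{tr}([\Theta,\Theta]\Sigma').$$

For $B\preceq\Sigma'\preceq(1+\varepsilon)B$, the right-hand side is at most

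$$q-2\operatorname{tr}B+(1+\varepsilon)^2\operatorname{tr}\{(B+[\Theta,\Theta])B\}.$$

The matrix $[\Theta,\Theta]$ has mean $I-B$, and its entries have variance at most $2/\kappa$. Both remaining claims follow. ∎

### 6.2 Proofs for Section 3

We use the following fact (Davidson and Szarek (2001, Theorem II.13)). For $p\ge q$, the singular values of a standard normal $p\times q$ matrix lie in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$ with probability at least $1-2e^{-x^2/2}$. Write $c=c_n$.

**Proof of Theorem 3(a).** By a subsequence argument, we may assume that either $m$ and $q$ are constant or $m\to\infty$. The Wishart moments are $ES=\Sigma$ and $E(S\Sigma^{-1}S)=\Sigma/c$. Thus $b(u)=cu$ has $L_b(B)=1-c\operatorname{tr}B/q$. The first case then follows from Theorem 5, whose proof does not use Theorem 3.

Now let $m\to\infty$, with $q$ allowed to diverge. Take $T=\eta^2cS$, $\lambda=\eta^{-3}$, and $b(u)=cu$. Then (2) becomes

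$$\tilde\Theta=Z_0-\eta^{-2}PW .$$

Multiplying all $k\times q$ matrices on the right by $\Sigma^{-1/2}$ leaves the projections unchanged, so we may calculate as if $\Sigma=I$. Put $U=cS$ and

$$F=\{T\succeq k^{-4}I,\ U\preceq(2+\eta^2)I\}.$$

On $F$ the matrix $T$ is regular.

We first show $\Pr(F)\to1$. The upper bound on $U$ follows from the singular value bound, since $(\sqrt m+\sqrt q)^2\le2(m+q)$. For the lower bound, each diagonal element of $S^{-1}$ is distributed as $m/\chi^2_{m-q+1}$, and $m\le q(m-q+1)$. Chernoff's bound gives $\Pr(\chi_p^2/p\le x)\le Kx^{1/2}$ for all $p\ge1$. Using $\lambda_{\min}(S)^{-1}\le\operatorname{tr}S^{-1}$, we obtain

$$\Pr(\lambda_{\min}(S)<x)\le Kq^2x^{1/2}.$$

This suffices because $c\ge1/3$ and $q=o(k)$.

Next, $\|\tilde\Theta-\Theta\|\le\|Z-\Theta\|+(1+\eta^{-2})\|W\|$, and the right-hand side has fourth moment $O(q^2)$. Events of probability $o(1)$ thus contribute $o(1)$ to the risk. We may therefore work on $F$ and on the event of Lemma 8.

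Put $V=U(I+\eta^2U)^{-1}$, so that $\mu=\eta^2eV$. Also put

$$\rho=\eta^{-2}\big(9\|e\|^2/\lambda+4\lambda\Delta\big)=9\eta\|e\|^2+o(q).$$

Since $T\preceq3\eta^2I$, Lemma 8 gives

$$\|\tilde\Theta-\Theta\|\le\|e-PeV\|+(3\rho)^{1/2}. \tag{9}$$

For any projection $P'$ we have $\|e-P'eV\|^2=\|e\|^2-\Phi(P')$, where

$$\Phi(P')=\operatorname{tr}\{[e,P'e](2V-V^2)\}.$$

On $F$ we have $V\preceq2I$, so $0\preceq2V-V^2\preceq2V$. In particular, $\Phi$ increases with the range of the projection. Since $VU^{-1}V\succeq V/2$, Lemma 8 also gives

$$\Phi(P_{+j})-\Phi(P)\le4\eta^{-2}\|(P_{+j}-P)\mu\|_T^2\le4\rho .$$

Take $j=(\Gamma_*,1)$. Let $e_*=Z_j-\Theta$, and let $P_*$ be the projection on the columns of $Z_j-\delta_j$. Then $\Phi(P_*)\le\Phi(P_{+j})\le\Phi(P)+4\rho$. Together with (9) and $0\preceq U-V\preceq9\eta^2I$, this yields

$$\|\tilde\Theta-\Theta\|\le\|e_*-P_*e_*U\|+3\|e-e_*\|+9\eta^2\|e_*\|+4\rho^{1/2}. \tag{10}$$

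On $F$, the last three terms have root mean square at most $K(\eta q)^{1/2}+o(q^{1/2})$.

By Lemma 7(b), the conditional law of $e_*$ given $S$ is the same for all $S$ in $F$, and $P_*$ is a function of $e_*$. We may therefore bound the second moment of the first term in (10) by integrating over all $U$, with $e_*$ independent of $U$. Since $E(2U-U^2)=cI$, the bound is

$$(1-c)E\|e_*\|^2+c\,E\|(I-P_*)e_*\|^2 .$$

Here $E\|e_*\|^2\le(1+3\eta)q$, and

$$\|(I-P_*)e_*\|^2\le\min\{\|e_*\|^2,\|\delta_j-\Theta\|^2\}.$$

Under row covariance $\Sigma'$, this minimum has mean at most $(1+3\eta)q\bar r$. Its second moment is $O(q^2)$ under both laws in Lemma 7(b), so passing to the actual law changes the mean by $o(q)$. Altogether,

$$r_{\tilde\Theta}\le1-c+c\bar r+K\eta^{1/2}+o(1).$$

Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

**Proof of Theorem 3(b).** We may assume $a\le1$. Put

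$$g(b,B)=2\operatorname{tr}b-\operatorname{tr}(bB^{-1}b')=\operatorname{tr}B-D(b,B).$$

Suppose the bound is attainable along a subsequence. Lemma 10, with $\varepsilon$ small, gives rules $b_n$ such that

$$E_B\,g(b_n(S),B)\ge(c+a/2)\operatorname{tr}B-o(q)\qquad\text{uniformly in }0\prec B\preceq I. \tag{11}$$

Along a further subsequence, either $c\to1$, or $m$ and $q$ are constant, or $q\to\infty$. The first case contradicts $g\le\operatorname{tr}B$ at $B=I$.

In the other two cases use the prior $B^{-1}\sim W_q(q+1+s,I/t)$, where $0<s\le aq/4$ and $t>0$. Then

$$EB=(t/s)I,\qquad E(B^{-1}\mid S)=(m+q+1+s)(tI+mS)^{-1}.$$

The posterior mean of $g$ is maximized at $b=\{E(B^{-1}\mid S)\}^{-1}$. Consequently,

$$\sup_bEg=\frac{m+s}{m+q+1+s}\,E\operatorname{tr}B\le(c+a/4)E\operatorname{tr}B. \tag{12}$$

It remains to restrict the prior to $F=\{B\preceq I\}$. The rule maximizing $E(g\mathbf 1_F)$ is $b_F=\{E(B^{-1}\mid S,F)\}^{-1}$, which satisfies $0\preceq b_F\preceq I$. The conditional value of the maximum is $\Pr(F\mid S)\operatorname{tr}b_F$, and this is at most $E(\operatorname{tr}B\mid S)$.

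Suppose $m$ and $q$ are constant, and take $s=aq/4$. After dividing $B$ and $S$ by $t$, their joint law is free of $t$, and $F$ increases to the whole space as $t\downarrow0$. By dominated convergence, $t^{-1}\sup_bE(g\mathbf 1_F)$ and $t^{-1}E(\mathbf 1_F\operatorname{tr}B)$ converge to their unrestricted values. For a small fixed $t$, (12) then contradicts (11).

Suppose $q\to\infty$. Take $s=\lfloor aq/4\rfloor$ and $t=q(\sqrt{1+a/4}-1)^2/4$. The singular value bound gives $\Pr(F)\to1$. The diagonal elements of $B$ and $B^{-1}$ are distributed as $t/\chi^2_{s+2}$ and $\chi^2_{q+1+s}/t$, so both traces have second moment $O(q^2)$. Since $g(b_F,B)\ge-\operatorname{tr}B^{-1}$, we obtain

$$\sup_bE(g\mathbf 1_F)\le\sup_bEg+o(q),\qquad E(\mathbf 1_F\operatorname{tr}B)=E\operatorname{tr}B-o(q).$$

As $E\operatorname{tr}B$ is of exact order $q$, (12) again contradicts (11). ∎

### 6.3 Proofs for Section 4

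**Proof of Theorem 5.** *Necessity.* Apply attainability to $\delta^\circ$, with $\varepsilon\to0$ sufficiently slowly. Lemma 10 gives rules $b_n$ with

$$\limsup_nL_{b_n}(B)\le\psi(1-\operatorname{tr}B/q)\qquad\text{for every }B.$$

Taking $B=I$ shows that the $b_n$ are eventually bounded in $L^2$ of the corresponding Wishart law. By weak compactness and Mazur's lemma, suitable convex combinations of $\{b_i:i\ge n\}$ converge almost everywhere, along a subsequence, to a rule $b$. The Wishart laws are mutually absolutely continuous, and $L_b(B)$ is convex in $b$. Fatou's lemma therefore gives (3).

*Sufficiency.* The difficulty is that $T$ must be comparable with $\Sigma$ and yet nearly independent of $S$. We use the amenability device behind the Hunt–Stein theorem.

The group of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore satisfies Reiter's condition (Greenleaf (1969, Section 3.2)): for every compact subset and every $\omega>0$, there is a compactly supported random group element $R$ whose law changes by at most $\omega$ in total variation under left multiplication by any element of that subset.

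Let $L_S$ and $L_\Sigma$ be the Cholesky factors of $S$ and $\Sigma$. The law of $L_\Sigma^{-1}L_S$ is free of $\Sigma$. Choose $R$, independent of the data, for a compact set containing $L_\Sigma^{-1}L_S$ with probability at least $1-\omega$. Put

$$T=\gamma L_SRR'L_S',\qquad T^\circ=\gamma L_\Sigma RR'L_\Sigma' .$$

The laws of $(S,T)$ and $(S,T^\circ)$ are then within $2\omega$ in total variation.

Take $\gamma>0$ so small that, for all $R$ in the support, $\gamma RR'\preceq(\eta/2)I$ and $W_q(m,\Sigma)$ is within $\omega$ of $W_q(m,\Sigma+T^\circ)$. This choice does not depend on $\Sigma$. Define a *modified law* by setting $T=T^\circ$, drawing $mS\sim W_q(m,\Sigma+T)$, and carrying out Steps 1 to 3 independently of $S$ given $T$. The actual and modified joint laws of all variables are within $3\omega$.

Under the modified law, $T$ is regular for large $n$. By compactness of the support of $R$, also $T\succeq\nu\Sigma_0$ for a constant $\nu>0$. Choose $\lambda$ as in Lemma 9.

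Let $b$ satisfy (3), put $a=1+\eta^{1/2}$, and use the rule $u\mapsto a\,b(u/a)$ in (2). Write the estimator as $Z_0-v$. Replace $v$ by $0$ if $\|v\|_S>x$, where $x$ is a large constant.

This truncation has two effects. First, the loss has a second moment bounded by a constant $K_x$ depending only on $x,m,q$, under both laws. The two risks therefore differ by at most $K(K_x\omega)^{1/2}$, and the exceptional event of Lemma 9 contributes $o(1)$. Second, truncation can increase the loss only if $\|v\|_\Sigma<2\|e\|_\Sigma$. The expected increase is thus at most

$$E\big[\|e\|_\Sigma^2\,\mathbf 1\{x\,\lambda_{\min}(\Sigma^{-1}S)^{1/2}<2\|e\|_\Sigma\}\big],$$

which tends to zero as $x\to\infty$, uniformly in all other choices.

It remains to bound the untruncated loss on the event of Lemma 9, under the modified law. For small $\eta$ and large $n$, (6) gives

$$B/a\preceq I,\qquad|\operatorname{tr}(I-B/a)-d|\le K\eta^{1/2}.$$

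Conditionally on everything except $S$, we have $mM^{1/2}SM^{1/2}/a\sim W_q(m,B/a)$. Also $D(ab,B)=aD(b,B/a)$. By (7), the conditional expected loss is at most

$$(1+K\eta)\big[d+a\{qL_b(B/a)-\operatorname{tr}(I-B/a)\}\big]+K\eta+o(1)\le qL_b(B/a)+K\eta^{1/2}+o(1),$$

where we used $L_b\le\psi(1)$. By (3) and (6),

$$L_b(B/a)\le\psi(\min\{1,\bar r+K\eta^{1/2}\}).$$

Since $\psi$ is uniformly continuous, choosing first $x$ large and then $\omega$ and $\eta$ small makes the limiting excess risk arbitrarily small. A diagonal argument finishes the proof. ∎

### 6.4 Proofs for Section 5

Write $h(A)=\log A+A^{-1}-1$.

**Proof of Theorem 6(a).** Here $\tau<\infty$, so $m\to\infty$. Choose $A(\tau)<A_0<A_1<A$. Take $T=\eta^2S$ and

$$b(u)=\begin{cases}I&\text{if }u\succeq I/A_1,\\ u&\text{otherwise.}\end{cases}$$

For a large constant $K_0$ define

$$F_1=\{\Sigma/A_0\preceq S\preceq K_0\Sigma\},\qquad F_2=\{(1-\eta)\Sigma\preceq S\preceq(1+\eta)\Sigma\}.$$

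Clearly $\Pr(F_2)\to1$. By Cramér's theorem, $\Sigma^{-1/2}S\Sigma^{-1/2}$ satisfies a large deviation principle with speed $m$ and rate function $(\operatorname{tr}u-\log\det u-q)/2$. Hence, for some $s>0$ and large $n$,

$$\Pr(F_1^c)\le\exp\{-m(h(A_0)-o(1))/2\}\le\alpha_n^{1+s}.$$

For small $\eta$ we have $F_2\subset F_1$, and on $F_1$ Lemma 9 applies with $\nu=\eta^2/(2A_0)$. Choose $\lambda$ accordingly.

Put $u=M^{1/2}SM^{1/2}$. If $b(u)=I$ by the first clause, the step in (2) has squared $\Sigma$-norm

$$\operatorname{tr}(M^{-1}\Sigma^{-1})\le A_1\operatorname{tr}(S\Sigma^{-1}).$$

Otherwise the step equals $\eta^{-2}PW$. So every moment of the loss is bounded. By Hölder's inequality, $F_1^c$ and the exceptional event of Lemma 9 contribute $O(\alpha_n)$ to the risk.

Outside these events,

$$B/\{A_0(1+\eta)\}\preceq u\preceq K_0B,$$

and on $F_2$ we even have $(1-2\eta)B\preceq u\preceq(1+\eta)B$. We distinguish two cases.

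*Case 1: $u\succeq I/A_1$.* Then $\beta_i\ge1/A'$, where $A'=A_1(1+\eta)$ on $F_2$ and $A'=A_1K_0$ otherwise. We have $D(I,B)=\sum_i(1-\beta_i)^2/\beta_i$. If $d_i\ge\zeta\eta^{-1/2}$, the $i$-th term is at most $(A'-1)(1+\eta^{1/2})d_i$. If not, it is at most $4A'\zeta^2/\eta$. Hence

$$D(I,B)\le(A'-1)(1+\eta^{1/2})d+K\eta\bar r+C\alpha_n .$$

*Case 2: $u\not\succeq I/A_1$.* Then $\min_i\beta_i<A_0(1+\eta)/A_1$. For small $\eta$ and large $n$, (6) gives $d\ge(1-A_0/A_1)/2$. Moreover,

$$D(u,B)\le\|B^{-1/2}uB^{-1/2}-I\|_{\mathrm{op}}^2\operatorname{tr}B.$$

This is at most $K\eta^2d$ on $F_2$, and at most $Kd$ otherwise.

In both cases, (6) and (7) bound the loss divided by $q$ by $(A_1+K\eta^{1/2})\bar r+C\alpha_n$ on $F_2$, and by $K\bar r+C\alpha_n$ on $F_1\setminus F_2$. Therefore

$$r_{\tilde\Theta}\le\{A_1+K\eta^{1/2}+K\Pr(F_2^c)\}\bar r+C\alpha_n .$$

This gives (4) for a small fixed $\eta$ and large $n$. ∎

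**Proof of Theorem 6(b).** Choose $A<A_1<A(\tau)$ and put $B=\operatorname{diag}(1/A_1,1,\dots,1)$. Suppose (4) holds for $\delta^\circ$ along a subsequence. Lemma 10 gives rules $b_n$ with

$$E_I\,D(b_n(S),I)\le Cq\alpha_n,\qquad L_{b_n}(B)\le A\{\operatorname{tr}(I-B)/q+3\varepsilon\}+o(1). \tag{13}$$

Under $B$, the log-likelihood ratio of $B$ against $I$ is a sum of $m$ i.i.d. terms with mean $h(A_1)/2<\tau/2$. Hence, for some $s>0$, the likelihood ratio is at most $\alpha_n^{s-1}$ with probability tending to one. [Use the law of large numbers if $\tau<\infty$, and Markov's inequality if $\tau=\infty$.] By the first part of (13), for every $x>0$,

$$\Pr\nolimits_B\{D(b_n(S),I)>x\}\le Cq\alpha_n^s/x+o(1)\to0 .$$

Thus $b_n(S)\to I$ in probability under $B$. Fatou's lemma gives

$$\liminf_n qL_{b_n}(B)\ge\operatorname{tr}(I-B)+D(I,B)=A_1\operatorname{tr}(I-B).$$

This contradicts the second part of (13) once $\varepsilon$ is small enough, depending only on $A$, $A_1$, and $q$. ∎
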